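# Nuclear Norm Completion from a Fixed Number of Entries per Row: A Threshold of Exactly 2k for Large Rank k

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact completion of an $n\times m$ matrix of fixed rank $k\ge2$ from a fixed number $l$ of random entries per row, as $m\to\infty$. When its rank parameter $r$ exceeds $k$ and its regularization vanishes, the formulation behind fastImpute (Bertsimas and Li, 2020) becomes rank-constrained nuclear norm minimization. We prove two lower bounds for this problem that hold for every rank-$k$ matrix. If $r$ is large enough in terms of $k$, recovery requires $l\ge2k$. If $r\ge k+1$ and $l\ge k+2$, recovery with probability tending to one requires $n\gg m^{(l-k+1)/(l-k-1)}$. For all sufficiently large $k$, we construct matrices that are recovered as soon as both requirements hold. For these ranks, this determines exactly when nuclear norm minimization can succeed on some matrix.

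## 1. Introduction

In recommender systems the number of users can be enormous while each user rates only a few items. A natural model is a tall matrix $A\in\mathbb R^{n\times m}$ of rank $k$ in which each row reveals $l$ random entries.

Bertsimas and Li (2020) analyze their fastImpute algorithm in this *row-sampling model*. They state that $l\ge Ck$ suffices for a large constant $C$, under a general position assumption and with the true rank supplied. On real data the rank is unknown, and they select it by validation. Once the rank parameter is too large, many matrices fit the data, and the regularizer must choose among them.

In this paper, we determine how far a guarantee of this kind can extend to an overestimated rank. Our results concern the optimization problem without side information. They neither use nor contradict the known-rank statement.

### Literature

#### Nuclear Norm Minimization

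Candès and Recht (2009) proved exact recovery by constructing dual certificates, and Gross (2011) showed that approximate certificates suffice. For $n\times n$ matrices of coherence $\mu$, Yan et al. (2026) obtain recovery from $O(\mu kn\log n)$ uniform samples. This matches the lower bound of Candès and Tao (2010) up to a constant. That lower bound concerns the worst matrix of a given coherence, whereas ours apply to every matrix.

For Gaussian measurements the transition is known to leading order (Donoho et al., 2013; Amelunxen et al., 2014). For very tall matrices of small relative rank it lies near $2k$ measurements per row, which suggests our factor of two. Zhang (2026) gives sharp thresholds for the rank-constrained problem under restricted isometry. Neither setting covers sampled entries.

#### Few Observations per Row

Pimentel-Alarcón et al. (2016) show that suitable patterns with $k+1$ entries per row determine a generic matrix of known rank. Cao et al. (2023) estimate the row space from two entries per row. Boursier et al. (2022) bound the error of nuclear norm regularization with few samples per regression task, but their bound does not vanish with the noise.

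Our first lower bound builds on Mourtada (2022). He proved by a leverage score argument that $\mathbb E\operatorname{tr}(\sum_{j\le l}s_js_j^T)^{-1}\ge k/(l-k+1)$ for i.i.d. isotropic vectors in $\mathbb R^k$. He also gave a distribution-free lower bound on the probability that this sum is nearly singular, the phenomenon behind our second lower bound.

### Contributions and Structure

Our contributions, for fixed $k\ge2$ and $l$ and rank parameter $r$, are the following.

1. We show that no matrix is recovered from $l\le2k-1$ entries per row once $r\ge r_0(k)$, however many rows it has. For any $r>k$, the same holds if $l<2k-1-k(k-1)/r$.
2. We show that overestimating the rank by one already forces $n\gg m^{(l-k+1)/(l-k-1)}$ when $l\ge k+2$. Thus no constant $C$ works when $n=m^{1+o(1)}$.
3. For all large $k$, we construct matrices that attain both the bound $2k$ and the bound on $n$. To our knowledge, this is the first exact integer threshold for nuclear norm completion from random entries.

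Section 2 reformulates the problem. Section 3 proves the lower bounds, Section 4 presents the example, and Section 5 concludes. The appendices contain the proofs for Section 4.

## 2. Reformulation with an Overestimated Rank

Let $L_1,\dots,L_n$ be independent uniform $l$-subsets of $\{1,\dots,m\}$, and let $\Omega=\{(i,j):j\in L_i\}$. We write $M_L$ for the rows of $M$ indexed by $L$. The Euclidean and operator norms are $\|\cdot\|$, the nuclear norm is $\|\cdot\|_*$, and $|\cdot|_1,|\cdot|_\infty$ are entrywise norms.

Up to scaling, the formulation of Bertsimas and Li is
$$
\min\ \sum_{(i,j)\in\Omega}(X_{ij}-A_{ij})^2+\frac1\gamma\|W_1\|_F^2\quad\text{subject to}\quad X=W_1W_2^T,\ \ \|W_2\|_F=1,\tag{1}
$$
where $W_1$ and $W_2$ have $r\ge k$ columns. Exact recovery is governed by the problem
$$
\min\ \|X\|_*\quad\text{subject to}\quad X=A\text{ on }\Omega,\ \ \operatorname{rank}X\le r.\tag{$\mathrm N_r$}
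$$
For $r=m$ this is ordinary nuclear norm minimization.

**Proposition 1.** *If $A$ is the unique minimizer of $(\mathrm N_r)$, the solutions $X_\gamma$ of (1) converge to $A$ as $\gamma\to\infty$. If $A$ is not a minimizer, they are bounded away from $A$ uniformly in $\gamma>0$.*

*Proof.* The least value of $\|W_1\|_F\|W_2\|_F$ over factorizations of $X$ is $\|X\|_*$ (Srebro et al., 2005), and it is attained by the singular value decomposition. So the penalty in (1) is $\|X\|_*^2/\gamma$. If $v$ is the value of $(\mathrm N_r)$, the value of (1) is at most $v^2/\gamma$. Hence $\|X_\gamma\|_*\le v$, and every limit point as $\gamma\to\infty$ solves $(\mathrm N_r)$. Both claims follow. ∎

Let $\pi(A)$ be the probability that $A$ is a *local* minimizer of $(\mathrm N_r)$. It bounds the probability of exact recovery from above. It is nondecreasing in $l$ and nonincreasing in $r$. For $l\ge k+2$, put
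$$
d=l-k,\qquad n_*=m^{(d+1)/(d-1)}.
$$

## 3. Lower Bounds for Every Matrix

In this section, $c$ and $C$ denote positive constants depending only on $k$ and $l$.

**Theorem 1.** *For each $k\ge2$ there is $r_0(k)$ with the following property. Suppose that $r>k$ and that either*

*(a) $l<2k-1-k(k-1)/r$, or*

*(b) $l\le2k-1$ and $r\ge r_0(k)$.*

*Then $\pi(A)\le C/\sqrt m$ for every $n$ and every $A\in\mathbb R^{n\times m}$ of rank $k$.*

**Theorem 2.** *Let $r>k\ge2$, $l\ge k+2$ and $n\le cm^3$. Every $A\in\mathbb R^{n\times m}$ of rank $k$ satisfies*
$$
\pi(A)\le\exp\!\big(-c\,(n_*/n)^{(d-1)/2}\big)+C/\sqrt m .
$$

Both proofs exhibit a feasible descent direction. Let $A=U\Sigma V^T$ be a compact singular value decomposition and let $S=\sqrt m\,V$. Denote the rows of $U$ and $S$ by $u_i^T$ and $s_j^T$, so that $\sum_iu_iu_i^T=\frac1m\sum_js_js_j^T=I$.

**Lemma 1.** *Let $r>k$. The matrix $A$ is not a local minimizer of $(\mathrm N_r)$ in either of the following cases.*

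*(i) There are $Z\in\mathbb R^{m\times(r-k)}$ and vectors $a_i,b_i$ with $S_{L_i}a_i=Z_{L_i}b_i$ for all $i$ and*
$$
\sum_i\big(2\sqrt m\langle u_i,a_i\rangle-\|b_i\|^2\big)>\|Z\|_F^2 .
$$

*(ii) There are $i$ and $a\in\mathbb R^k$ with $\sqrt m\,|\langle u_i,a\rangle|>\|S_{L_i}a\|$.*

*Proof.* For (i), let $\mathbf a,\mathbf b$ have rows $a_i^T,b_i^T$. The matrix $X_t=A-t\mathbf aS^T+t\mathbf bZ^T$ agrees with $A$ on $\Omega$ and has rank at most $r$. For $t>0$,
$$
\|X_t\|_*\le\|U\Sigma-t\sqrt m\,\mathbf a\|_*+\tfrac t2\big(\|\mathbf b\|_F^2+\|Z\|_F^2\big).
$$
On $\mathbb R^{n\times k}$, the nuclear norm is differentiable at $U\Sigma$ with gradient $U$. So the right side equals $\|A\|_*$ at $t=0$ and has negative derivative there.

For (ii), apply (i) using only row $i$ and one column of $Z$. Choose the sign of $a$ so that $\langle u_i,a\rangle>0$. Take $a_i=a$ and $b_i=\beta$, and let the column be $S_{L_i}a/\beta$ padded with zeros, with $\beta^2>0$ close to $\|S_{L_i}a\|$. ∎

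Taking $a=u_i$ in (ii), local minimality requires $\|S_{L_i}u_i\|^2\ge m\|u_i\|^4$. The left side has mean $l\|u_i\|^2$, so Markov's inequality gives $\pi(A)\le l/(m\|u_i\|^2)$. In both theorems we may therefore assume that $m$ is large and that
$$
\max_i\|u_i\|^2\le m^{-1/2}.\tag{2}
$$

### 3.1 Necessity of 2k Entries per Row

We need a regularized form of Mourtada's inequality, with a uniform strict improvement in the critical case. Define
$$
t_l=\lim_{\lambda\downarrow0}\ \inf\ \mathbb E\operatorname{tr}\Big(\lambda I+\sum_{j\le l}s_js_j^T\Big)^{-1},
$$
where the infimum is over all laws of i.i.d. vectors $s_j\in\mathbb R^k$ with $\mathbb Es_js_j^T=I$.

**Lemma 2.** *If $l\ge k\ge2$, then $t_l\ge k/(l-k+1)$. Moreover $t_{2k-1}>1$.*

*Proof.* Assume $t_l<\infty$, and take $\lambda\to0$ with laws along which the expectation tends to $t_l$. Put $G_J=\lambda I+\sum_{j\in J}s_js_j^T$. Call $s_j^TG_J^{-1}s_j$ the leverage of $j\in J$, and let $h$ be the leverage of one point among $l+1$.

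By the Sherman–Morrison formula and isotropy, the expectation equals $\mathbb E[h/(1-h)]$. By exchangeability, $(l+1)\mathbb Eh=k-\lambda\,\mathbb E\operatorname{tr}G_{\{1,\dots,l+1\}}^{-1}\to k$. Jensen's inequality gives the first claim.

Now let $l=2k-1$ and suppose $t_l=1$. The identity
$$
\frac h{1-h}=1+4\big(h-\tfrac12\big)+\frac{4(h-\frac12)^2}{1-h}
$$
forces $h\to1/2$ in probability. So for every $N$ there are $\lambda>0$ and $N$ vectors such that all leverages in all their $2k$-subsets lie in $[2/5,3/5]$. We show that this is impossible for large $N$.

Deleting a point from such a subset $J$ leaves a matrix $\succeq\frac25G_J$. Any two subsets are at most $2k$ swaps apart, so $G_{J'}\succeq(2/5)^{2k}G_J$. The norms $(s^TG_J^{-1}s)^{1/2}$ are therefore equivalent, and all $N$ vectors are bounded in them, with constants depending only on $k$.

For large $N$, three of the vectors, say $s_1,s_2,s_3$, are within $1/100$ of each other in all these norms. Take $J$ containing them, and let $x=G_J^{-1}s_1$. The leverage $h_1$ of $s_1$ satisfies
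$$
h_1=x^TG_Jx\ge\sum_{j\le3}\langle x,s_j\rangle^2\ge3(h_1-1/100)^2 .
$$
This is false for $h_1\ge2/5$. ∎

*Proof of Theorem 1.* By monotonicity, we may assume $l\ge k$ and $r\le k^2$ in case (a). In case (b) we may assume $l=2k-1$ and $r=r_0(k)$. Thus $r$ is bounded in terms of $k$.

Condition (a) is equivalent to $k(r-l)>(r-k)(l-k+1)$. So if $r_0(k)$ is large enough, Lemma 2 gives, in both cases,
$$
r>l\qquad\text{and}\qquad\frac{r-l}{r-k}\,t_l>1 .
$$
Let $\chi$ have the law of $\chi^2_{r-l}/(r-k)$. Fix $\lambda,\epsilon>0$ and $K\ge k/\lambda$ such that every isotropic law satisfies
$$
\mathbb E\min(\chi,K\lambda)\cdot\mathbb E\operatorname{tr}\Big(\lambda I+\sum_{j\le l}s_js_j^T\Big)^{-1}\ge1+3\epsilon.\tag{3}
$$
Let $Z\in\mathbb R^{m\times(r-k)}$ have independent $N(0,1/(r-k))$ entries, independent of $\Omega$, and define
$$
\xi_i=\min\Big\{K\|u_i\|^2,\ \sup\big\{2\langle u_i,a\rangle-\|b\|^2:\ S_{L_i}a=Z_{L_i}b\big\}\Big\}\ge0 .
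$$
After scaling $a$ and $b$ by $\sqrt m$, Lemma 1(i) applies whenever $\sum_i\xi_i>\|Z\|_F^2/m$.

**The mean.** Fix an $l$-set $L$ and put $G=S_L^TS_L$. We claim that
$$
\sum_i\mathbb E[\xi_i\mid L_i=L]\ge\mathbb E\min(\chi,K\lambda)\cdot\operatorname{tr}(G+\lambda I)^{-1}.\tag{4}
$$
If $G$ has a unit null vector $a$, then $\xi_i\ge K\langle u_i,a\rangle^2$. The left side is then at least $K\ge k/\lambda$, and (4) holds because $\mathbb E\chi\le1$.

If $G$ is invertible, then $a=G^{-1}S_L^TZ_Lb$, and $b$ ranges over the kernel of $(I-S_LG^{-1}S_L^T)Z_L$. This kernel has dimension $r-l$ almost surely. It is independent of the Gaussian vector $Z_L^TS_LG^{-1}u_i$. The supremum is the squared norm of the projection of that vector onto the kernel, so it has the law of $(u_i^TG^{-1}u_i)\chi$. Since
$$
u_i^T(G+\lambda I)^{-1}u_i\le\min\{u_i^TG^{-1}u_i,\ \|u_i\|^2/\lambda\},
$$
summing over $i$ gives (4).

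A uniformly random row of $S$ is isotropic. Sampling $l$ rows with and without replacement differ by $O(1/m)$ in total variation. Hence (3) and (4) give $\mathbb E\sum_i\xi_i\ge1+2\epsilon$ for large $m$.

**The variance.** Given disjoint $L_i$ and $L_{i'}$, the variables $\xi_i$ and $\xi_{i'}$ are independent. Thus $\operatorname{Cov}(\xi_i,\xi_{i'})\le K^2\|u_i\|^2\|u_{i'}\|^2l^2/m$ for $i\ne i'$. With (2), this gives $\operatorname{Var}\sum_i\xi_i\le C/\sqrt m$. Finally, $\|Z\|_F^2/m$ has mean $1$ and variance at most $2/m$. Chebyshev's inequality completes the proof. ∎

### 3.2 Necessity of Many Rows

*Proof of Theorem 2.* Let $p_i$ be the probability that Lemma 1(ii) applies to row $i$. By independence, $\pi(A)\le\exp(-\sum_ip_i)$. Let $p_i(J)$ be the same probability given that the first $k-2$ columns sampled in row $i$ form the set $J$. It suffices to bound $\sum_ip_i(J)$ from below for each $J$.

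Choose a two-dimensional subspace orthogonal to $\{s_j:j\in J\}$, and denote projection onto it by a bar. Since $\sum_j\|\bar s_j\|^2=2m$, at least $m/2$ columns have $\|\bar s_j\|\le2$. For each such $j\notin J$, choose a unit vector $a_j$ in the subspace with $a_j\perp s_j$. Some arc $\mathcal C$ of length $1/4$ on its unit circle contains at least $m/60$ of the $a_j$.

Fix $a_0\in\mathcal C$ and put $w_i=\sqrt m\,|\langle u_i,a_0\rangle|$, so that $\sum_iw_i^2=m$. Rows with $w_i<\frac12\sqrt m\|\bar u_i\|$ contribute at most $m/2$ to this sum. Rows with $w_i^2<m/(4n)$ contribute at most $m/4$. The set $\mathcal I$ of remaining rows therefore satisfies
$$
\sum_{i\in\mathcal I}w_i^2\ge m/4,\qquad \sqrt m\,|\langle u_i,a\rangle|\ge w_i/2\quad(i\in\mathcal I,\ a\in\mathcal C).
$$

For $i\in\mathcal I$, cut $\mathcal C$ into $N_i=\lceil2\sqrt l/w_i\rceil$ equal pieces. Suppose that the other $d+2$ columns of $L_i$ all have their $a_j$ in one piece. Any $a$ in that piece has $\|S_{L_i}a\|\le w_i/4$, so Lemma 1(ii) applies.

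Since $n\le cm^3$ with $c$ small, we have $N_i\le m/(120l)$. If the pieces contain $m_1,m_2,\dots$ columns, convexity gives
$$
p_i(J)\ge\sum_t\Big(\frac{(m_t-l)_+}{m}\Big)^{d+2}\ge N_i(120N_i)^{-(d+2)}\ge c\min(w_i,1)^{d+1}.
$$
By (2), $m/(4n)\le w_i^2\le\sqrt m$ on $\mathcal I$. Therefore
$$
\sum_ip_i(J)\ge c\sum_{i\in\mathcal I}w_i^2\min\Big\{\Big(\frac m{4n}\Big)^{(d-1)/2},\frac1{\sqrt m}\Big\}\ge c'\min\big\{(n_*/n)^{(d-1)/2},\sqrt m\big\}.\qquad∎
$$

## 4. A Matching Example

Let $\Theta\in\mathbb R^{m\times k}$ have independent rows $\theta_j^T$, uniform on the unit sphere. Let $W\in\mathbb R^{n\times k}$ be deterministic, of rank $k$ and $\mu$-incoherent. This means that an orthonormal basis of its column space has squared row norms at most $\mu k/n$. Our example is
$$
A=W\Theta^T.
$$
Any $k$ rows of $\Theta$ are almost surely linearly independent. We may choose $W$ with the same property, and then $A$ satisfies the submatrix full rank assumption of Bertsimas and Li.

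**Theorem 3.** *There are an absolute constant $k_0$ and integers $l_0(k)$, $k\ge2$, with $l_0(k)=2k$ for all $k\ge k_0$, such that the following holds. Fix $k\ge2$, $l$ and $\mu$, and let $m\to\infty$. With probability tending to one over $\Theta$ and $\Omega$:*

*(a) if $l\ge l_0(k)$ and $n/n_*\to\infty$, then $A$ is the unique minimizer of $(\mathrm N_r)$ for every $r\ge k$;*

*(b) if $l\ge k+1$ and $n/(m\log m)\to\infty$, then $A$ is an isolated feasible point of $(\mathrm N_k)$.*

Part (b) shows that both lower bounds are caused by overestimating the rank. Part (a) gives the following characterization.

**Corollary 1.** *Fix $k\ge k_0$ and $l$, and let $m\to\infty$ with $n=n(m)$ and $r\ge r_0(k)$, for example $r=m$. There is a sequence of rank-$k$ matrices that uniquely minimize $(\mathrm N_r)$ with probability tending to one if and only if*
$$
l\ge2k\qquad\text{and}\qquad n\big/m^{(l-k+1)/(l-k-1)}\to\infty .
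$$

*Proof.* Theorem 1 forces $l\ge2k$. Along any subsequence with $n=O(n_*)$, Theorem 2 bounds $\pi(A)$ away from one. Conversely, Theorem 3(a) and Fubini's theorem supply a deterministic sequence. ∎

The proof of Theorem 3(a) has two steps:

- Reduce recovery to a regression problem with $l$ points on the sphere.
- Solve that regression problem with $2k$ points.

**Definition 1.** Let $\theta_1,\dots,\theta_l$ be independent and uniform on the unit sphere of $\mathbb R^k$. A *rule* assigns to them square-integrable vectors $y_1,\dots,y_l\in\mathbb R^k$ with $\sum_j\theta_jy_j^T=I$, equivariantly under permutations and orthogonal maps. Its *risk* is
$$
\mathcal R(y)=\sup\Big\{\mathbb E\Big\|\sum_jf(\theta_j)y_j\Big\|^2:\ \mathbb Ef(\theta)^2=1,\ \mathbb E[f(\theta)\theta]=0\Big\}.
$$

A rule recovers the coefficients of linear functions exactly, and its risk measures its response to nonlinear ones. We view $y$ as an $l\times k$ matrix and write $x_{ij}=\langle\theta_i,\theta_j\rangle$. Equivariance gives
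$$
\mathbb E\Big\|\sum_jf(\theta_j)y_j\Big\|^2=\tau\,\mathbb Ef^2+\mathbb E\big[\kappa(x_{12})f(\theta_1)f(\theta_2)\big],\tag{5}
$$
where $\tau=\mathbb E\|y\|_F^2$ and $\kappa(x_{12})=l(l-1)\,\mathbb E[\langle y_1,y_2\rangle\mid\theta_1,\theta_2]$.

**Proposition 2.** *For all sufficiently large $k$, some rule on $2k$ points has risk less than $k$. For every $k\ge2$, some rule on finitely many points has risk less than $k$.*

The natural candidate is least squares, $y_j^0=G^{-1}\theta_j$, where from now on
$$
G=\sum_{j\le l}\theta_j\theta_j^T,\qquad T=\operatorname{tr}G^{-1}=\|y^0\|_F^2 .
$$
At $l=2k$ we prove $\mathbb ET\le k-(1-o(1))/(2k)$. However, cubic spherical harmonics add about $3/k$ through the second term of (5). We cancel this contribution with a correction that costs about $3/(8k)$, leaving a margin of about $1/(8k)$.

Appendix A proves Theorem 3 from Proposition 2, and Appendix B proves the proposition. Both use the following lemma, proved in Appendix C.

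**Lemma 3.** *(a) For fixed $l\ge k$, we have $\mathbb P(T>x)\le C_{k,l}\,x^{-(l-k+1)/2}$.*

*(b) Let $k\to\infty$ with $2k-4\le l\le2k$. Each fixed moment of $\|G^{-1}\|$ is $O(1)$. In probability, $\frac1k\operatorname{tr}G^{-1}\to1$ and $\frac1k\operatorname{tr}G^{-2}\to2$.*

## 5. Conclusion

For large fixed $k$ and fixed $l$, nuclear norm minimization can recover a rank-$k$ matrix under row sampling exactly when $l\ge2k$ and $n\gg m^{(l-k+1)/(l-k-1)}$. The fastImpute formulation inherits the second requirement when its rank parameter is too large by one. It inherits the first when that parameter is sufficiently large.

We have not made $k_0$ explicit. For $2\le k<k_0$, our bounds locate the threshold only up to an additive absolute constant. We also do not know whether Theorem 1(a) is tight for intermediate $r$. The lower bounds rule out exact recovery but do not quantify the resulting error.

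## Appendix A. Proof of Theorem 3

We first control perturbations that vanish on $\Omega$, and then turn a rule into an approximate dual certificate. Constants $c,C$ depend only on $k,l,\mu$. "With high probability" means with probability tending to one.

Put $Q=(\Theta^T\Theta)^{1/2}$, $V=\Theta Q^{-1}$ and $\Pi=I-VV^T$. With high probability, $Q=\sqrt{m/k}\,(I+o(1))$. Write the polar factor of $A$ as $UV^T$. Then $U$ is an orthonormal basis of the column space of $W$ that does not depend on $\Omega$, and $\|u_i\|^2\le\mu k/n$.

Let $I_j=\{i:j\in L_i\}$. In both parts of the theorem $n/(m\log m)\to\infty$, so with high probability $|I_j|\le2ln/m$ for all $j$. By Cauchy–Schwarz in each row, any $M$ supported on $\Omega$ satisfies
$$
\|M\|^2\le l\max_j\sum_{i\in I_j}M_{ij}^2.\tag{6}
$$

**Lemma 4.** *Let $l\ge k+1$ and $n/(m\log m)\to\infty$. With high probability, every $\Delta$ vanishing on $\Omega$ satisfies*
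$$
|F|_1\le C\sqrt m\,\|\Delta_\perp\|_*,\qquad\text{where }F=\Pi\Delta^TU,\quad\Delta_\perp=(I-UU^T)\Delta\Pi,
$$
*and $\Delta_\perp=0$ implies $\Delta=0$.*

*Proof.* Order $L_i$ at random. Let $J$ be its first $k$ elements and $j$ the next. If $\Theta_J$ has least singular value at least $1/2$, define $g_i\in\mathbb R^m$ by
$$
g_i^Tf=f_j-\theta_j^T\Theta_J^{-1}f_J .
$$
Otherwise set $g_i=0$. Then $g_i$ is supported on $L_i$, $|g_i|_\infty\le2$ and $V^Tg_i=0$. By the law of large numbers for U-statistics, with high probability a fraction at least $c$ of all $k$-sets $J$ qualify. Condition on such a $\Theta$.

If $V^Tf=0$, then $f=\Pi(f-\Theta\beta)$ for every $\beta$. Since $|VV^T|_\infty\le2k/m$, this gives $|f|_1\le(1+2k)|f-\Theta\beta|_1$. Taking $\beta=\Theta_J^{-1}f_J$ and averaging over $j$ and $J$, we obtain $\mathbb E|g_i^Tf|\ge c|f|_1/m$.

Incoherence gives $\sum_i|\langle u_i,a\rangle|\ge c\sqrt n\|a\|$ for all $a$. So $\Psi(F)=\sum_i|g_i^TFu_i|$ satisfies $\mathbb E\Psi(F)\ge c\sqrt n\,|F|_1/m$ whenever $V^TF=0$. By symmetrization and contraction (Ledoux and Talagrand, 1991),
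$$
\mathbb E\sup_{|F|_1\le1}|\Psi(F)-\mathbb E\Psi(F)|\le4\,\mathbb E\Big|\sum_i\varepsilon_ig_iu_i^T\Big|_\infty\le C\Big(\sqrt{\frac{\log m}m}+\frac{\log m}{\sqrt n}\Big)=o\Big(\frac{\sqrt n}m\Big),
$$
where the $\varepsilon_i$ are random signs. The second inequality is Bernstein's: each entry has variance at most $C/m$ and summands bounded by $C/\sqrt n$. Hence, with high probability, $\Psi(F)\ge c\sqrt n\,|F|_1/m$ for all $F$ with $V^TF=0$.

Now $\Delta\Pi=UF^T+\Delta_\perp$, and row $i$ of $\Delta\Pi$ is orthogonal to $g_i$. Thus $\Psi(F)=\langle M,\Delta_\perp\rangle$ for a matrix $M$ with rows $\pm g_i^T$. By (6), $\|M\|\le C\sqrt{n/m}$, which proves the inequality.

If $\Delta_\perp=0$, then $F=0$ and $\Delta\Pi=0$. Each row of $\Delta$ then lies in the column space of $\Theta$ and has $l\ge k$ zeros, so it vanishes. ∎

**Lemma 5.** *Suppose that $l\ge k+20$, that $n/n_*\to\infty$, and that some rule $y$ on $l$ points has $\mathcal R(y)<k$. There is $\delta>0$ such that, for each $\epsilon>0$, with high probability some $Y$ supported on $\Omega$ satisfies*
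$$
YV=U,\qquad\|Y\Pi\|\le1-\delta,\qquad|Y^TU-V|_\infty\le\epsilon/\sqrt m .
$$

*Proof.* For a large constant $K$, let $\mathcal A=\{\|y\|_F\le K\}$ and put
$$
y'=y\,\mathbf 1_{\mathcal A},\qquad y''=y^0\,\mathbf 1_{\mathcal A^c},\qquad\zeta=\|y''\|_F^2,\qquad\epsilon_K=\mathbb E\zeta+\mathbb P(\mathcal A^c)+1/K .
$$
Then $\epsilon_K\to0$ as $K\to\infty$. On equivariant maps, $\sqrt{\mathcal R}$ is a seminorm bounded by $(l\,\mathbb E\|\cdot\|_F^2)^{1/2}$. So there is $\delta\in(0,1/3)$ with $\mathcal R(y')\le(1-3\delta)^2k$ for all large $K$. Below, $C$ does not depend on $K$.

Let $y'_L,y''_L$ be these matrices evaluated at $\Theta_L$ and padded with zero rows to size $m\times k$. Let $Y'$ and $Y''$ have rows $(y'_{L_i}Qu_i)^T$ and $(y''_{L_i}Qu_i)^T$, and set $Y=Y'+Y''$. Since $\Theta^T(y'_L+y''_L)=I$, we have $YV=U$.

**The unbounded part.** By Lemma 3(a), $\mathbb E\zeta^8<\infty$. Let $p\in\{1,2\}$. Given $\theta_j$, the average of $\zeta(L)^p$ over $L\ni j$ is a U-statistic. Its mean is $\mathbb E\zeta^p$ by invariance, and its fourth central moment is $O(m^{-2})$ (Serfling, 1980, Chapter 5). So with high probability, for all $j$, these averages are at most $2\epsilon_K$ for $p=1$ and at most $C$ for $p=2$.

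Put $N=n/m$ and $b=\epsilon_KN/d$. By Lemma 3(a),
$$
\mathbb P\big(\max_i\zeta(L_i)>b\big)\le Cn\,b^{-(d+1)/2}=O\big((n_*/n)^{(d-1)/2}\big)\to0 .
$$
Given $\Theta$, the sum $\sum_i\min(\zeta(L_i),b)\mathbf 1\{j\in L_i\}$ has independent terms, mean at most $2l\epsilon_KN$ and variance $\sigma^2\le CN$. By Bennett's inequality, it exceeds its mean by $t=\epsilon_KN$ with probability at most
$$
\big(e\sigma^2/(bt)\big)^{t/b}=O(N^{-d})=O(m^{-2}).
$$
Hence, with high probability, $\sum_{i\in I_j}\zeta(L_i)\le C\epsilon_KN$ for all $j$. Since $\|Qu_i\|^2\le C/N$, inequality (6) and Cauchy–Schwarz give
$$
\|Y''\|\le C\sqrt{\epsilon_K},\qquad|Y''^TU|_\infty\le C\sqrt{\epsilon_K/m}.\tag{7}
$$

**The bounded part.** Let $\tau,\kappa$ be as in (5) for $y'$. Equivariance and $\sum_j\langle\theta_j,y_j\rangle=k$ give $l\,\mathbb E[y_1'\mid\theta_1]=k\,\mathbb P(\mathcal A)\theta_1$.

Let $\mathbb E_L$ denote the average over $l$-sets with $\Theta$ fixed. A bounded U-statistic deviates from its mean by $t$ with probability at most $2e^{-c_Kmt^2}$ (Hoeffding's inequality). We apply this conditionally on one or two rows of $\Theta$. With high probability, uniformly in $j\ne j'$,
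$$
\begin{aligned}
m\,(\mathbb E_Ly'_L)_j&=k\,\mathbb P(\mathcal A)\,\theta_j^T+o(1),\\
m\,(\mathbb E_Ly'_Ly_L'^T)_{jj}&=\tau+o(1),\\
m^2(\mathbb E_Ly'_Ly_L'^T)_{jj'}&=\kappa(x_{jj'})+o(1).
\end{aligned}\tag{8}
$$

Write $\kappa(x)=c_1x+\kappa_0(x)$, where the integral operator with kernel $\kappa_0$ annihilates linear functions. This operator is compact, so by (5) the top of its spectrum is $\mathcal R(y')-\tau\ge0$.

For a square-integrable symmetric kernel, the spectrum of the matrix $(\kappa_0(x_{jj'})/m)$ with zero diagonal converges almost surely, in $\ell_2$ up to rearrangement, to that of the operator (Koltchinskii and Giné, 2000, Theorem 3.1). The term $c_1x$ contributes $c_1(\Theta\Theta^T-I)/m$, and $\Pi\Theta=0$. Therefore
$$
m\,\big\|\Pi\,\mathbb E_L[y'_Ly_L'^T]\,\Pi\big\|\le\mathcal R(y')+o(1).
$$

Given $\Theta$, the matrix $\Pi Y'^TY'\Pi$ is a sum of independent positive semidefinite terms of norm $O(1/N)=o(1/\log m)$. Its mean is $\Pi\,\mathbb E_L[y'_LQ^2y_L'^T]\,\Pi$, which has norm at most $(1-3\delta)^2+o(1)$. By the matrix Chernoff inequality (Tropp, 2012), $\|Y'\Pi\|\le1-2\delta$ with high probability.

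By (8), $\mathbb E[Y'^TU\mid\Theta]=\mathbb E_L[y'_L]\,Q$ equals $\mathbb P(\mathcal A)V$ up to $o(m^{-1/2})$ in each entry. Each entry of $Y'^TU$ has variance $O(1/n)$ and independent summands of size $O(\sqrt m/n)$. By Bernstein's inequality, all entries are within $o(m^{-1/2})$ of their means with high probability. Combining these bounds with (7) and taking $K$ large proves the lemma. ∎

*Proof of Theorem 3.* Near $A$, the matrices of rank at most $k$ form a smooth manifold with tangent space $\{\Delta:\Delta_\perp=0\}$. So Lemma 4 proves (b).

A rule extends to any larger number of points by averaging over subsets, and by convexity its risk does not increase. Take $k_0\ge20$ large enough for Proposition 2. We can then choose $l_0(k)\ge k+20$, equal to $2k$ for $k\ge k_0$, so that Lemma 5 applies for all $l\ge l_0(k)$.

Let $\Delta\ne0$ vanish on $\Omega$. From $\langle Y,\Delta\rangle=0$, $YV=U$ and $V^TF=0$, we get
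$$
\langle UV^T,\Delta\rangle=-\langle Y,\Delta\Pi\rangle=-\langle Y^TU-V,F\rangle-\langle Y\Pi,\Delta_\perp\rangle .
$$
The subgradient inequality for the nuclear norm and Lemmas 4 and 5 now give
$$
\|A+\Delta\|_*-\|A\|_*\ge\langle UV^T,\Delta\rangle+\|\Delta_\perp\|_*\ge(\delta-C\epsilon)\|\Delta_\perp\|_* .
$$
This is positive for small $\epsilon$, which proves (a). ∎

## Appendix B. Proof of Proposition 2

We start with the second assertion. Fix $k$, use $y^0$, and let $l\to\infty$. The event $G\succeq\frac l{2k}I$ contributes at most $(2k/l)^2\,\mathbb E\|\sum_jf(\theta_j)\theta_j\|^2=4k^2/l$ to the risk. By invariance, its complement $\mathcal B$ contributes at most $l\,\mathbb E[T\mathbf 1_{\mathcal B}]$. This tends to zero, because $\mathbb P(\mathcal B)$ is exponentially small in $l$ and $\mathbb ET^2$ is eventually finite and nonincreasing.

From now on $l=2k\to\infty$, and implied constants are absolute. Define the $l\times l$ matrices
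$$
H_{ij}=\theta_i^TG^{-1}\theta_j,\qquad D_{ij}=\theta_i^TG^{-2}\theta_j ,
$$
and put $h_j=H_{jj}$. Then $H$ is a projection of rank $k$ and $D=y^0y^{0T}$. For a fixed symmetric $B$ and uniform $\theta$, we use the standard facts
$$
\operatorname{Var}(\theta^TB\theta)=\frac2{k+2}\Big(\frac{\operatorname{tr}B^2}k-\Big(\frac{\operatorname{tr}B}k\Big)^2\Big),\qquad\mathbb E\Big(\theta^TB\theta-\frac{\operatorname{tr}B}k\Big)^4=O\Big(\frac{\|B\|^4}{k^2}\Big).\tag{9}
$$

**Lemma 6.** $\mathbb ET\le k-(1-o(1))/(2k)$.

*Proof.* We integrate by parts on the sphere, in the manner of Stein's identity. Fix all points except $\theta=\theta_j$. Put $B=(G-\theta\theta^T)^{-1}$, which does not depend on $\theta$, and $\omega=\theta^TB\theta$. By Sherman–Morrison,
$$
h_j=\frac\omega{1+\omega},\qquad D_{jj}=\frac{\theta^TB^2\theta}{(1+\omega)^2},\qquad\operatorname{tr}B=T+(1+\omega)D_{jj}.
$$
Half the spherical Laplacian of $\log(1+\omega)$ is
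$$
\frac{\operatorname{tr}B-k\omega}{1+\omega}-\frac{2(\theta^TB^2\theta-\omega^2)}{(1+\omega)^2}=T(1-h_j)-D_{jj}-kh_j+2h_j^2 .
$$
This has mean zero. Summing over $j$ gives $(k-1)\mathbb ET=k^2-2\sum_j\mathbb Eh_j^2$. Since $\mathbb Eh_j=1/2$,
$$
\mathbb ET=k-\frac{4k}{k-1}\operatorname{Var}(h_1).\tag{10}
$$

Define $\omega',h_1'$ using the same $B$ and an independent copy of $\theta_1$. Then
$$
\operatorname{Var}(h_1)\ge\tfrac12\mathbb E(h_1-h_1')^2=\tfrac12\,\mathbb E\frac{(\omega-\omega')^2}{(1+\omega)^2(1+\omega')^2}.
$$
By (9) and Lemma 3(b), $k(\omega-\omega')^2$ is bounded in $L^2$ and its mean tends to $4$. The denominator is at least $1$ and tends to $16$ in probability. So $\operatorname{Var}(h_1)\ge(1-o(1))/(8k)$, and (10) gives the claim. ∎

**Lemma 7.** *Let $J$ be a set of two, three or four indices. Let $\Gamma$ be the Gram matrix of their points and $x$ the vector of its off-diagonal entries. Let $\phi$ be an entry of $D_{JJ}$, or its product with an entry of $(I-H)_{JJ}$, and put $\Phi_k(x)=\mathbb E[\phi\mid\Gamma]$.*

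*(a) The derivatives of $\Phi_k$ at $0$ of order at most six converge to those obtained by substituting $(I-H)_{JJ}=(I+\Gamma)^{-1}$ and $D_{JJ}=2\Gamma(I+\Gamma)^{-2}$.*

*(b) For $1\le p\le6$, $\Phi_k(x)$ differs from its Taylor polynomial of degree $p-1$ at $0$ by $O(k^{-p/2})$ in $L^2$.*

*Proof.* Let $B=(\sum_{j\notin J}\theta_j\theta_j^T)^{-1}$. The Woodbury formula gives
$$
(I-H)_{JJ}=(I+\Theta_JB\Theta_J^T)^{-1},\qquad D_{JJ}=(I-H)_{JJ}\,\Theta_JB^2\Theta_J^T\,(I-H)_{JJ}.
$$
Let $B_1,B_2$ be the leading $|J|\times|J|$ blocks of $B,B^2$. The law of $B$ is rotation invariant. So given $\Theta_J$, the pair $(\Theta_JB\Theta_J^T,\Theta_JB^2\Theta_J^T)$ has the law of $(\Gamma^{1/2}B_1\Gamma^{1/2},\Gamma^{1/2}B_2\Gamma^{1/2})$.

By (9), polarization and Lemma 3(b), $(B_1,B_2)\to(I,2I)$ in probability. On $\|\Gamma-I\|\le1/2$, every $x$-derivative of the resulting expression for $\phi$ is bounded by a polynomial in $\|B\|$, because $\|(I-H)_{JJ}\|\le1$. The moment bounds of Lemma 3(b) allow us to differentiate and pass to the limit under the expectation. This proves (a).

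The same bounds show that the Taylor remainder is $O(\|x\|^p)$ on that region, and $\mathbb E\|x\|^{2p}=O(k^{-p})$. The complement of the region has probability exponentially small in $k$, and $\phi$ is bounded in $L^4$. This proves (b). ∎

Let $P_q$ be the Gegenbauer polynomial of degree $q$ for the sphere in $\mathbb R^k$, with $P_q(1)=1$. As a function of $\theta_1$, $P_q(x_{12})$ is orthogonal to all polynomials of lower degree. Also $\mathbb EP_q(x_{12})^2=1/N_q$, where $N_q$ is the dimension of the degree-$q$ spherical harmonics. This dimension increases with $q$, and $N_q\sim k^q/q!$ for fixed $q$. In particular,
$$
P_3(x)=\frac{(k+2)x^3-3x}{k-1},\qquad\mathbb E[x^3P_3]\sim\mathbb EP_3^2\sim\frac6{k^3},\qquad\|P_3\|_{L^p}=O_p(k^{-3/2}).
$$
Let $M_q$ have entries $P_q(x_{ij})$ off the diagonal and zeros on it. By the Funk–Hecke formula, spherical harmonics diagonalize (5), so
$$
\mathcal R(y)=\mathbb E\|y\|_F^2+\sup_{q\ne1}\mathbb E\operatorname{tr}(y^TM_qy).\tag{11}
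$$
Our rule is
$$
y=y^0-\tfrac14z,\qquad z=(I-H)M_3\,y^0 .
$$
It is equivariant, and $\sum_j\theta_jz_j^T=0$, so it satisfies Definition 1.

**Lemma 8.** *We have $\mathbb E\operatorname{tr}(M_3D)=(3+o(1))/k$ and $\mathbb E\|z\|_F^2=(6+o(1))/k$. Moreover $\mathbb E\operatorname{tr}(M_qD)=O(k^{-3})$ uniformly in $q\ge5$.*

*Proof.* We have $\mathbb E\operatorname{tr}(M_qD)=l(l-1)\,\mathbb E[D_{12}P_q(x_{12})]$. For two points, the off-diagonal entry of $2\Gamma(I+\Gamma)^{-2}$ is
$$
\frac{1+x}{(2+x)^2}-\frac{1-x}{(2-x)^2}=\frac{2x^3}{(4-x^2)^2}=\frac{x^3}8+O(x^5).
$$
Lemma 7 with $p=4$ gives $\mathbb E[D_{12}P_3]=(\frac18+o(1))\,6k^{-3}+O(k^{-7/2})$. With $p=5$, it gives $\mathbb E[D_{12}P_q]=O(k^{-5/2}N_5^{-1/2})=O(k^{-5})$ for all $q\ge5$. Multiplying by $l(l-1)\sim4k^2$ proves the first and last claims.

Next,
$$
\mathbb E\|z\|_F^2=\sum_{b\ne c,\ e\ne a}\mathbb E\big[(I-H)_{ab}D_{ce}\,P_3(x_{bc})P_3(x_{ea})\big].
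$$
The product of the two $P_3$ factors has $L^2$ norm $O(k^{-3})$. If a point occurs in only one factor, the product is orthogonal to every monomial in the $x_{ij}$ that has degree less than three in that point. We group the terms by their number of distinct indices.

- **Four indices.** All monomials of total degree below six contribute zero. By Lemma 7 with $p=6$, each of the $O(k^4)$ terms is $O(k^{-6})$.
- **Three indices.** All monomials of total degree below three contribute zero. With $p=3$, each of the $O(k^3)$ terms is $O(k^{-9/2})$.
- **Two indices.** With $p=1$, each term is $\Phi_k(0)\,\mathbb EP_3^2+O(k^{-7/2})$. Here $\Phi_k(0)\to1/4$ if $(a,e)=(b,c)$, and $\Phi_k(0)\to0$ if $(a,e)=(c,b)$.

The total is $4k^2\cdot\frac14\cdot6k^{-3}+o(1/k)$. ∎

We now evaluate (11). Since $Hy^0=y^0$ and $Hz=0$, Lemmas 6 and 8 give
$$
\mathbb E\|y\|_F^2=\mathbb ET+\tfrac1{16}\mathbb E\|z\|_F^2\le k-\frac{1-o(1)}{8k}.
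$$
It remains to show that $\mathbb E\operatorname{tr}(y^TM_qy)=o(1/k)$ uniformly in $q\ne1$.

**Even $q$.** Replacing $\theta_j$ by $-\theta_j$ changes the sign of $y_j$ and fixes the other rows of $y$. It also fixes $M_q$. So the expectation is zero.

**Odd $q\ge3$.** Since $\|z\|_F\le\|G^{-1}\|^{1/2}\|M_3\|_F$, the variable $\|z\|_F$ is $O(k^{-1/2})$ in each fixed $L^p$. In $L^2$, $\|M_q\|_F$ is at most $l/\sqrt{N_q}$. This is $O(k^{-1/2})$ for $q=3$ and $O(k^{-3/2})$ for $q\ge5$. Hölder's inequality gives
$$
\mathbb E\operatorname{tr}(z^TM_qz)=O(k^{-3/2})\quad(q\ge3),\qquad\mathbb E\operatorname{tr}(z^TM_qy^0)=O(k^{-2})\quad(q\ge5).
$$
With Lemma 8, this settles $q\ge5$. For $q=3$ we have $\operatorname{tr}(z^TM_3y^0)=\|z\|_F^2$, so
$$
\mathbb E\operatorname{tr}(y^TM_3y)=\mathbb E\operatorname{tr}(M_3D)-\tfrac12\mathbb E\|z\|_F^2+O(k^{-3/2})=o(1/k).
$$
Hence $\mathcal R(y)\le k-(1-o(1))/(8k)$, which is less than $k$ for large $k$. ∎

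## Appendix C. Proof of Lemma 3

Let $\varrho_j^2\sim\chi^2_k$ be independent of each other and of the points. Then $\widetilde G=\sum_j\varrho_j^2\theta_j\theta_j^T$ is a standard Wishart matrix, and
$$
(\min_j\varrho_j^2)\,G\preceq\widetilde G\preceq(\max_j\varrho_j^2)\,G .
$$

(a) The event $\max_j\varrho_j^2\le1$ has positive probability, is independent of $G$, and implies $T\le\operatorname{tr}\widetilde G^{-1}$. Each diagonal entry of $\widetilde G^{-1}$ has the law of $1/\chi^2_{l-k+1}$, which gives the tail bound.

(b) The event $\max_j\varrho_j^2\le2k$ has probability tending to one, is independent of $G$, and implies $\|G^{-1}\|\le2k\|\widetilde G^{-1}\|$. For $l\ge k+4$ and $t\ge1$, Halko et al. (2011, Proposition 10.4) give
$$
\mathbb P\Big(\|\widetilde G^{-1}\|^{1/2}\ge\frac{e\sqrt l}{l-k+1}\,t\Big)\le t^{-(l-k+1)} .
$$
This bounds the moments.

Since $\max_j|\varrho_j^2/k-1|\to0$ in probability, $G$ has the same limiting spectral distribution as $\widetilde G/k$. This is the Marchenko–Pastur law with ratio $1/2$ and mean $2$, whose first two inverse moments are $1$ and $2$. Tightness of $\|G^{-1}\|$ gives convergence of the two traces. ∎
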